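\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\Rt}{\mathcal{R}_\theta}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\CML}{\mathcal{C}^{\mathrm{ML}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title[The Cost of Risk Aversion]{The Cost of Risk Aversion in Multilevel Stochastic Gradient Descent for PDE-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the cost of PDE-constrained optimization with the entropic risk measure depends on the risk-aversion parameter $\theta$. The known bound for multilevel stochastic gradient descent concerns an idealized algorithm and multiplies the multilevel Monte Carlo cost by a factor exponential in $\theta$. We give an implementable method in which this factor is polynomial, at the price of an additive term that does not depend on the accuracy. For diffusion problems with Karhunen--Lo\`eve eigenvalues of order $j^{-r}$, that term is $\exp(O(\theta^{1/r}))$. Lower bounds show that the exponent $1/r$ is optimal under our assumptions.
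\end{abstract}
\maketitle

\section{Introduction}

A control computed from a partial differential equation (PDE) with uncertain coefficients should also perform well for unfavorable values of these coefficients. Risk-averse formulations express this by applying a risk measure to the tracking error, see the survey \cite{HK}. The entropic risk measure is attractive because it is smooth and because one parameter $\theta$ moves it from the mean to the worst case. Its gradient is an expectation under an exponentially tilted distribution. As $\theta$ grows, this distribution concentrates on rare events and may develop many modes.

Available tools include quasi-Monte Carlo rules \cite{GKKSS}, adaptive batch sizes \cite{BKUW}, importance sampling \cite{PV}, mixtures of local Taylor models \cite{GMT}, and multilevel Monte Carlo (MLMC) gradients \cite{Giles,MNT,BS}. Our starting point is the multilevel stochastic gradient descent (MLSGD) method of Baumgarten, Guth, Schneiderhan and Vanzan \cite{BGSV}. They prove linear convergence under a norm condition with a small constant. They also show that an idealized variant reaches root mean square error $\eps$ at cost $C(\theta)\,\CML(\eps)$, where
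\[
\CML(\eps):=\begin{cases}\eps^{-2},&\beta>\gamma,\\ \eps^{-2}|\log\eps|^2,&\beta=\gamma,\\ \eps^{-2-(\gamma-\beta)/\alpha},&\beta<\gamma,\end{cases}
\]
and $\alpha,\beta,\gamma$ are the usual MLMC rates. Their constant $C(\theta)$ contains the factor $\exp(2\theta\sup\Phi)$, where $\Phi$ is the tracking error. The follow-up \cite{BKSSW} names the growth of the sample sizes with $\theta$ as one of three main difficulties. We know of no earlier bound for this problem with a sharp dependence on $\theta$.

In this work, we suppose that the Hessian of $\Phi$ in the random parameters is bounded by a diagonal matrix with entries $\sigma_j\to0$. We split the parameter domain into boxes and run annealed importance sampling \cite{Neal} inside them. The idea of a grid in the strongly interacting directions, combined with Markov chains in the others, was used for Ising models by Koehler, Lee and Risteski \cite{KLR}. Query complexities for non-log-concave distributions with isotropic smoothness in finite dimension are studied in \cite{HB,HZ}, and multilevel ratio estimators in \cite{SST}. We make three contributions.

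First, we construct an MLSGD method with prescribed batch sizes that reaches error $\eps$ at cost
\begin{equation}\label{eq:main}
C\,\theta^{p}\bigl(N(\theta)+\CML(\eps)\bigr),\qquad N(\theta):=\prod_{j\ge1}\max\bigl\{1,\lceil\sqrt{\theta\sigma_j}\,\rceil\bigr\}.
\end{equation}
This is our main result, Theorem~\ref{thm:main}. The constant $C$ is independent of $\theta$ and $\eps$, and $p$ depends only on $\gamma/\beta$. Arithmetic in the sampler is counted along with PDE solves. We also extend the convergence theorem of \cite{BGSV} to the full range of the constant in the norm condition.

Second, we determine the optimal growth of the cost when $\sigma_j\asymp j^{-r}$ with $r>1$. Provided that $\gamma(r-1)\ge\alpha$, the logarithm of the optimal cost has the order
\begin{equation}\label{eq:sharp}
\min\bigl\{\theta^{1/r},\,\eps^{-2/(r-1)}\bigr\},
\end{equation}
up to an additive term $O(|\log\eps|)$. Under a standard hardness hypothesis, the exponent $1/r$ is also optimal for explicitly given one-dimensional diffusion equations.

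Third, we verify the curvature bound for elliptic diffusion problems, including the example of \cite{BGSV} with box constraints. There $\sigma_j$ is a multiple of the $j$th Karhunen--Lo\`eve eigenvalue. The curvature bound is not assumed in \cite{BGSV}, but without some such assumption every algorithm needs $e^{c\theta}$ solves.

Section~\ref{sec:problem} states the problem and the method, and Section~\ref{sec:conv} proves \eqref{eq:main}. Section~\ref{sec:alg} constructs the sampler and a variant whose cost is uniform in $\theta$. Section~\ref{sec:ex} contains the examples and lower bounds, and Section~\ref{sec:out} concludes.

\section{Risk-Averse PDE-constrained Optimization}\label{sec:problem}

We use the setting of \cite{BGSV}. Let $V\hookrightarrow H\hookrightarrow V'$ and $U$ be separable Hilbert spaces, and let $\Uad\subset U$ be nonempty, closed, convex and bounded. The parameter $\xi$ is uniformly distributed on $[-1,1]^{\mathbb N}$. The operators $A(\xi)\in\mathcal L(V,V')$ are uniformly coercive and depend continuously on $\xi$. For $B\in\mathcal L(U,V')$ and $g\in H$, put
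\[
S[\xi]:=A(\xi)^{-1}B,\qquad \Phi(\xi,u):=\tfrac12\|S[\xi]u-g\|_H^2,\qquad G(\xi,u):=\nabla_u\Phi(\xi,u).
\]
Thus $G=B^*q$, where $q$ is the adjoint state. For $\lambda>0$, we seek the minimizer $u^\star\in\Uad$ of
\[
\JJ(u):=\Rt(\Phi(\cdot,u))+\tfrac\lambda2\|u\|_U^2,\qquad \Rt(Z):=\theta^{-1}\log\EE[e^{\theta Z}].
\]
Throughout, $\theta\ge1$ and $0<\eps\le\frac12$.

Let $\Phi_\ell,G_\ell$ be measurable approximations on level $\ell\in\mathbb N_0$, with $h_\ell=2^{-\ell}$. Set $Y:=e^{\theta\Phi}$ and $X:=YG$, and likewise $Y_\ell:=e^{\theta\Phi_\ell}$ and $X_\ell:=Y_\ell G_\ell$. We assume that there are $C_0\ge1$, $\beta,\gamma>0$ and $\alpha\ge\beta/2$ such that, for all $\xi$, $\ell$ and $u\in\Uad$:
\begin{enumerate}
\item[a)] The numbers $\Phi$, $\Phi_\ell$, $\|G\|_U$, $\|G_\ell\|_U$, $\|u\|_U$ and $\|S[\xi]\|_{\mathcal L(U,H)}$ lie in $[0,C_0]$, and
\[
|\Phi-\Phi_\ell|+\|G-G_\ell\|_U\le C_0h_\ell^{\beta/2}.
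\]
\item[b)] The pair $(\Phi_\ell,G_\ell)$ depends only on $\xi_1,\dots,\xi_{n_\ell}$. Both $n_\ell\ge1$ and the cost of one evaluation are at most $C_0h_\ell^{-\gamma}$.
\item[c)] $\|\EE[X]/\EE[Y]-\EE[X_\ell]/\EE[Y_\ell]\|_U\le2C_0^2\theta h_\ell^\alpha$.
\item[d)] For every $n$, the map $x\mapsto\Phi((x,0,0,\dots),u)$ is $C^2$ on $[-1,1]^n$, and
\[
|D_x^2\Phi[\zeta,\zeta]|\le\sum_{j\le n}\sigma_j\zeta_j^2\qquad(\zeta\in\RR^n),
\]
where $\sigma_j\in[0,C_0]$ and $\sigma_j\to0$.
\end{enumerate}
Conditions a)--c) are the MLMC assumptions of \cite{BGSV}, here taken uniformly in $\xi$ and with an explicit dependence on $\theta$. For $\alpha=\beta/2$, condition c) follows from a), as we show below.

The algorithms may use the constants in a)--d). Arithmetic operations, elementary functions and uniform random numbers have unit cost. As in \cite{BGSV}, vector updates and projections in $U$ are not charged separately. The constants in $\lesssim$ are independent of $\theta$, $\eps$ and $u$. In Sections~\ref{sec:conv} and~\ref{sec:alg} they depend only on $C_0,\lambda,\alpha,\beta,\gamma$, and on $r$ where it occurs.

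\subsection{Entropic risk measure}
Let $\EE^u[\varphi]:=\EE[Y\varphi]/\EE[Y]$ be the tilted expectation. Differentiation gives
\[
\nabla\JJ(u)=\EE^u[G]+\lambda u,\qquad \nabla^2\JJ(u)=\lambda I+\EE^u[S^*S]+\theta\operatorname{Cov}^u(G).
\]
Hence $\JJ$ is $\lambda$-strongly convex on $\Uad$, and its gradient has the Lipschitz constant $L_\JJ:=\lambda+(1+\theta)C_0^2$.

If we tilt by $\Phi+t(\Phi_\ell-\Phi)$ instead of $\Phi$, the $t$-derivative of the tilted mean of $G$ is $\theta\operatorname{Cov}(\Phi_\ell-\Phi,G)$. By a), its norm is at most $C_0^2\theta h_\ell^{\beta/2}$. Replacing $G$ by $G_\ell$ adds at most $C_0h_\ell^{\beta/2}$, which proves c) for $\alpha=\beta/2$.

We shall use the Gibbs variational principle for bounded $Z$,
\begin{equation}\label{eq:gibbs}
\Rt(Z)=\max_\mu\bigl\{\EE_\mu[Z]-\theta^{-1}\mathrm{KL}(\mu\,|\,\PP)\bigr\},
\end{equation}
where the maximizer has density proportional to $e^{\theta Z}$. It implies, for every set $Q$ of positive probability,
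\begin{equation}\label{eq:laplace}
\EE^u[\Phi]\ge\Rt(\Phi)\ge\inf_Q\Phi-\theta^{-1}\log(1/\PP(Q)).
\end{equation}

\subsection{Optimization method}
Let $\ell_0$ be the smallest level with $C_0\theta h_{\ell_0}^{\beta/2}\le1$. Put
\[
\nu:=\max\{1,2\gamma/\beta\},\qquad m_j(t):=\max\{1,\lceil\sqrt{t\sigma_j}\,\rceil\},\qquad N_0:=\prod_{j\le n_{\ell_0}}m_j(\theta).
\]
The minimality of $\ell_0$ and b) give
\begin{equation}\label{eq:l0}
\theta h_{\ell_0}^{\beta/2}\gtrsim1,\qquad n_{\ell_0}\lesssim h_{\ell_0}^{-\gamma}\lesssim\theta^\nu,\qquad N_0\le N(\theta),\qquad\log N_0\lesssim\theta^{1+\nu}.
\end{equation}

The hierarchy starts on level $\ell_0$. We write $\Delta X_{\ell_0}:=X_{\ell_0}$ and $\Delta X_\ell:=X_\ell-X_{\ell-1}$ for $\ell>\ell_0$, and similarly for $Y$. Given the weighted samples $(\xi^{(m,\ell)},\omega^{(m,\ell)})$ of Proposition~\ref{prop:sampler}, define
\[
\widehat X:=\sum_{\ell=\ell_0}^L\frac1{M_\ell}\sum_{m=1}^{M_\ell}\omega^{(m,\ell)}\Delta X_\ell(\xi^{(m,\ell)}),
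\]
and define $\widehat Y$ in the same way. If $\widehat Y>0$, let $\widehat G$ be the projection of $\widehat X/\widehat Y$ onto the centered ball of radius $C_0$ in $U$. Otherwise let $\widehat G:=0$. Starting from $u_0\in\Uad$, we iterate with fresh samples in each step:
\begin{equation}\label{eq:iter}
u_{k+1}=\Pi_{\Uad}\bigl(u_k-\tau\nabla\JJ^{\mathrm{ML}}(u_k)\bigr),\qquad\nabla\JJ^{\mathrm{ML}}(u):=\widehat G+\lambda u.
\end{equation}

\section{Convergence analysis}\label{sec:conv}

We begin with the iteration for an arbitrary, possibly biased, gradient estimator. Let $\EE_k$ denote the expectation given the first $k$ steps, and put
\[
\Gamma_\tau(u):=\tau^{-1}\bigl(u-\Pi_{\Uad}(u-\tau\nabla\JJ(u))\bigr),\qquad \delta_k:=\EE[\JJ(u_k)-\JJ(u^\star)].
\]
The first theorem uses only strong convexity and the Lipschitz continuity of $\nabla\JJ$. Its proof adapts a standard argument for proximal gradient methods, cf.~\cite{KNS}.

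\begin{theorem}\label{thm:linear}
Let $0<\tau\le1/L_\JJ$ and $0\le\eta<1$. Suppose that, for some numbers $\eps_k\ge0$,
\begin{equation}\label{eq:norm}
\EE_k\bigl[\|\nabla\JJ(u_k)-\nabla\JJ^{\mathrm{ML}}(u_k)\|_U^2\bigr]\le\eta\|\Gamma_\tau(u_k)\|_U^2+\eps_k^2.
\end{equation}
Then, with $\rho:=1-(1-\eta)\lambda\tau$,
\[
\delta_{k+1}\le\rho\,\delta_k+\tfrac\tau2\eps_k^2,\qquad \EE\bigl[\|u_k-u^\star\|_U^2\bigr]\le2\delta_k/\lambda.
\]
\end{theorem}

\begin{proof}
Let $e:=\nabla\JJ^{\mathrm{ML}}(u_k)-\nabla\JJ(u_k)$ and
\[
\Psi(v):=\langle\nabla\JJ(u_k),v-u_k\rangle+\|v-u_k\|^2/(2\tau).
\]
On $\Uad$, the point $\bar u:=u_k-\tau\Gamma_\tau(u_k)$ minimizes $\Psi$, and $u_{k+1}$ minimizes $\Psi+\langle e,\cdot\rangle$. Both functions are $\tau^{-1}$-strongly convex. Therefore
\[
\Psi(u_{k+1})\le\Psi(\bar u)+\langle e,\bar u-u_{k+1}\rangle-\frac{\|\bar u-u_{k+1}\|^2}{2\tau}\le\Psi(\bar u)+\frac\tau2\|e\|^2,
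\]
and $0=\Psi(u_k)\ge\Psi(\bar u)+\frac\tau2\|\Gamma_\tau(u_k)\|^2$. Since $\JJ(u_{k+1})\le\JJ(u_k)+\Psi(u_{k+1})$, condition \eqref{eq:norm} yields
\[
\EE_k[\JJ(u_{k+1})]\le\JJ(u_k)+(1-\eta)\Psi(\bar u)+\tfrac\tau2\eps_k^2.
\]
Comparing $\bar u$ with $u_k+\lambda\tau(u^\star-u_k)\in\Uad$ gives
\[
\Psi(\bar u)\le\lambda\tau\bigl(\langle\nabla\JJ(u_k),u^\star-u_k\rangle+\tfrac\lambda2\|u^\star-u_k\|^2\bigr)\le-\lambda\tau\bigl(\JJ(u_k)-\JJ(u^\star)\bigr).
\]
This proves the recursion. The second claim follows from strong convexity.
\end{proof}

For $\eps_k=0$ we obtain linear convergence for every $\eta<1$, whereas \cite[Thm.~3.1]{BGSV} requires $\eta<(\lambda/L_\JJ)^4/64$. The range is sharp: if the projection is inactive, the estimator $0$ satisfies \eqref{eq:norm} with $\eta=1$, and the iteration stalls.

The next proposition is the source of the improved dependence on $\theta$. It is proved in Subsection~\ref{sec:sampler}.

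\begin{proposition}\label{prop:sampler}
For every $u\in\Uad$, one can compute a random table $\mathcal T$ at cost $\lesssim\theta^{3+3\nu}N_0$ with the following property. Given $\mathcal T$, one can draw independent, identically distributed pairs $(\xi,\omega)$, each at cost $\lesssim\theta^{3+2\nu}h_{\ell_0}^{-\gamma}$, such that for all bounded measurable $\varphi$
\begin{equation}\label{eq:weights}
\EE[\omega\varphi(\xi)\,|\,\mathcal T]=\EE[\varphi],\qquad\EE\bigl[\omega^2Y_{\ell_0}(\xi)^2\bigr]\le e^2\,\EE[Y_{\ell_0}]^2.
\end{equation}
The coordinates of $\xi$ beyond $n_{\ell_0}$ are independent and uniform, and are drawn only when needed.
\end{proposition}

\begin{lemma}\label{lem:mse}
For every $u\in\Uad$ and $L\ge\ell_0$,
\[
\EE\bigl[\|\nabla\JJ(u)-\nabla\JJ^{\mathrm{ML}}(u)\|_U^2\bigr]\lesssim\theta^2\Bigl(h_L^{2\alpha}+\sum_{\ell=\ell_0}^L\frac{h_\ell^\beta}{M_\ell}\Bigr).
\]
\end{lemma}

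\begin{proof}
Write $\bar X:=\EE[X_L]$ and $\bar Y:=\EE[Y_L]$, so that $\|\bar X/\bar Y\|\le C_0$. We claim that
\begin{equation}\label{eq:ratio}
\|\widehat G-\bar X/\bar Y\|\le\bigl(2\|\widehat X-\bar X\|+4C_0|\widehat Y-\bar Y|\bigr)/\bar Y.
\end{equation}
If $\widehat Y\ge\bar Y/2$, this follows from the nonexpansiveness of the projection and the identity
\[
\widehat X/\widehat Y-\bar X/\bar Y=\bigl((\widehat X-\bar X)-(\bar X/\bar Y)(\widehat Y-\bar Y)\bigr)/\widehat Y.
\]
Otherwise the left side of \eqref{eq:ratio} is at most $2C_0\le4C_0|\widehat Y-\bar Y|/\bar Y$.

For $\ell\ge\ell_0$ we have $\theta|\Phi_\ell-\Phi_{\ell_0}|\le2$, hence $e^{-2}Y_{\ell_0}\le Y_\ell\le e^2Y_{\ell_0}$. For $\ell>\ell_0$, the mean value theorem and a) then give the pointwise bound
\[
\|\Delta X_\ell\|+|\Delta Y_\ell|\lesssim\theta h_\ell^{\beta/2}Y_{\ell_0}.
\]
By \eqref{eq:l0}, it also holds for $\ell=\ell_0$. Given $\mathcal T$, the estimators $\widehat X$ and $\widehat Y$ are sums of independent terms and have means $\bar X$ and $\bar Y$. Thus \eqref{eq:weights} implies
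\[
\EE\bigl[\|\widehat X-\bar X\|^2+|\widehat Y-\bar Y|^2\bigr]\lesssim\theta^2\,\EE[Y_{\ell_0}]^2\sum_{\ell=\ell_0}^Lh_\ell^\beta/M_\ell.
\]
We insert this and $\bar Y\ge e^{-2}\EE[Y_{\ell_0}]$ into \eqref{eq:ratio}, and bound the bias by c).
\end{proof}

\begin{theorem}\label{thm:grad}
There are $L$ and $\{M_\ell\}$, independent of $u\in\Uad$, for which $\nabla\JJ^{\mathrm{ML}}(u)$ has mean square error at most $\eps^2$ and cost
\[
\lesssim\theta^{3+3\nu}N_0+\theta^{5+3\nu}\CML(\eps).
\]
\end{theorem}

\begin{proof}
Let $L\ge\ell_0$ be minimal with $\theta h_L^\alpha\le\eps$. As usual \cite{Giles}, set
\[
\Sigma:=\sum_{\ell=\ell_0}^Lh_\ell^{(\beta-\gamma)/2},\qquad M_\ell:=\bigl\lceil\theta^2\eps^{-2}\Sigma\,h_\ell^{(\beta+\gamma)/2}\bigr\rceil.
\]
By Lemma~\ref{lem:mse} the mean square error is $\lesssim\eps^2$. The constant is removed by rescaling $\eps$.

Since $\alpha\ge\beta/2$, we have $h_L^{-1}\lesssim\theta^{2/\beta}\eps^{-1/\alpha}$ and $\eps^{-\gamma/\alpha}\lesssim\CML(\eps)$. In the cases $\beta>\gamma$, $\beta=\gamma$ and $\beta<\gamma$, the number $\Sigma^2$ is bounded by a multiple of $1$, $\log^2(\theta/\eps)$ and $h_L^{\beta-\gamma}$, respectively. In each case
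\[
\sum_{\ell=\ell_0}^LM_\ell h_\ell^{-\gamma}\lesssim\theta^2\eps^{-2}\Sigma^2+h_L^{-\gamma}\lesssim\theta^{2+\nu}\CML(\eps).
\]
One weighted sample on level $\ell$ costs $\lesssim\theta^{3+2\nu}h_\ell^{-\gamma}$. Adding the cost of the table finishes the proof.
\end{proof}

To bound the total cost, we let the tolerances decrease geometrically, as in \cite{FS,MNT}. The cost is then bounded deterministically, and no idealization is needed.

\begin{theorem}\label{thm:main}
Assume a)--d). Let $\tau=1/L_\JJ$ and $\bar\rho:=1-\lambda\tau/2$. In step $k$ of \eqref{eq:iter}, use the estimator of Theorem~\ref{thm:grad} with accuracy $\eps_k:=\frac12\bar\rho^{\,k/2}$. Then $\EE[\|u_K-u^\star\|_U^2]\le\eps^2$ for some $K\lesssim\theta|\log\eps|$, and the first $K$ steps cost
\[
\mathcal C^{\mathrm{opt}}\lesssim\theta^{5+4\nu}\bigl(N(\theta)+\CML(\eps)\bigr).
\]
If $\sigma_j\le C_0j^{-r}$ for some $r>0$, then $\log N(\theta)\lesssim\theta^{1/r}$.
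\end{theorem}

\begin{proof}
Theorem~\ref{thm:linear} applies with $\eta=0$. Since $\bar\rho-\rho=\lambda\tau/2$, it gives
\[
\delta_K\le\rho^K\delta_0+\frac\tau8\sum_{k<K}\rho^{K-1-k}\bar\rho^{\,k}\le\bar\rho^{\,K}\Bigl(\delta_0+\frac1{4\lambda}\Bigr).
\]
By a), $\delta_0\lesssim1$. Hence $\EE[\|u_K-u^\star\|^2]\le C_1\bar\rho^{\,K}$ with $1\le C_1\lesssim1$. Let $K$ be minimal with $C_1\bar\rho^{\,K}\le\eps^2$. Then $K\lesssim\theta|\log\eps|$ and $\eps_{K-1}\gtrsim\eps$. The function $\eps^2\CML(\eps)$ is nonincreasing, so
\[
\sum_{k<K}\CML(\eps_k)\le\CML(\eps_{K-1})\sum_{i\ge0}\bar\rho^{\,i}\lesssim\theta\,\CML(\eps).
\]
Theorem~\ref{thm:grad} now yields
\[
\mathcal C^{\mathrm{opt}}\lesssim\theta^{4+3\nu}N_0|\log\eps|+\theta^{6+3\nu}\CML(\eps).
\]
The cost bound follows from $N_0|\log\eps|\le N_0\log N_0+\eps^{-1}$, \eqref{eq:l0} and $\nu\ge1$.

For the last claim, put $J:=(C_0\theta)^{1/r}$. Then $m_j(\theta)=1$ for $j>J$, and
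\[
\log N(\theta)\le\sum_{j\le J}\bigl(\log2+\tfrac r2\log(J/j)\bigr)\le(\log2+\tfrac r2)J.\qedhere
\]
\end{proof}

\section{Algorithmic and Implementation Details}\label{sec:alg}

\subsection{Weighted sampling on boxes}\label{sec:sampler}
We now prove Proposition~\ref{prop:sampler}. Fix $u$ and put $n:=n_{\ell_0}$. Divide the $j$th edge of $[-1,1]^n$ into $m_j(\theta)$ equal parts, which produces $N_0$ boxes. We identify a box $Q$ with $[0,1]^n$ by an affine scaling of each coordinate. In these coordinates, let $f$ and $\tilde f$ denote $\theta\Phi((\cdot,0,0,\dots),u)$ and $\theta\Phi_{\ell_0}(\cdot,u)$. With $F:=C_0\theta$, conditions a) and d) give
\begin{equation}\label{eq:f}
0\le f,\tilde f\le F,\qquad|f-\tilde f|\le1,\qquad\|\nabla^2f\|_{\mathrm{op}}\le\max_j\frac{4\theta\sigma_j}{m_j(\theta)^2}\le4.
\end{equation}
The sampler evaluates only $\tilde f$ and needs no derivatives in $\xi$.

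The gradient of $f$ may be large, but this does not affect the Poincar\'e constant. The next lemma is a version for the cube of a criterion of Helffer and Ledoux \cite{Helffer,Ledoux}.

\begin{lemma}\label{lem:poincare}
Let $f\in C^2([0,1]^n)$ with $\|\nabla^2f\|_{\mathrm{op}}\le4$, and let $\mu$ be the probability measure with density proportional to $e^f$. Then $\Var_\mu(\varphi)\le\frac13\int|\nabla\varphi|^2d\mu$ for all $\varphi\in C^1([0,1]^n)$.
\end{lemma}

\begin{proof}
Subscripts on $f$ and $v$ denote partial derivatives. Let $\mathcal A_j:=\partial_j^2+f_j\partial_j$ and $\mathcal A:=\sum_j\mathcal A_j$. Let $v$ be a finite linear combination of the functions $\prod_j\cos(\pi k_jx_j)$, $k\in\mathbb N_0^n$. For $i\ne j$, both $v_j$ and $v_{ij}$ vanish on the faces $x_j\in\{0,1\}$. Two integrations by parts give
\[
\int\mathcal A_iv\,\mathcal A_jv\,d\mu=-\int v_i(\mathcal A_jv_i+f_{ij}v_j)\,d\mu=\int(v_{ij}^2-f_{ij}v_iv_j)\,d\mu.
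\]
For the diagonal terms, put $z:=e^{f/2}v_j$, which vanishes for $x_j\in\{0,1\}$. Wirtinger's inequality gives
\[
\begin{aligned}
\int_0^1(\mathcal A_jv)^2e^fdx_j&=\int_0^1\bigl(\partial_jz+\tfrac12f_jz\bigr)^2dx_j\\
&\ge\int_0^1\bigl((\partial_jz)^2-\tfrac12f_{jj}z^2\bigr)dx_j\ge\int_0^1\bigl(\pi^2-\tfrac12f_{jj}\bigr)v_j^2e^fdx_j.
\end{aligned}
\]
Summing over $i$ and $j$ and using $\pi^2-6>3$, we obtain
\begin{equation}\label{eq:bochner}
\int(\mathcal Av)^2d\mu\ge\int\Bigl(\pi^2|\nabla v|^2-\nabla v^{\top}\nabla^2f\,\nabla v+\tfrac12\sum_jf_{jj}v_j^2\Bigr)d\mu\ge3\int|\nabla v|^2d\mu.
\end{equation}

Now let $\int\varphi\,d\mu=0$. By the Lax--Milgram lemma there is $v\in H^1$ with $\int\nabla v\cdot\nabla w\,d\mu=\int\varphi w\,d\mu$ for all $w\in H^1$. Testing with $e^{-f}w$ shows that $v$ is a weak solution of the Neumann problem $-\Delta v=\varphi+\nabla f\cdot\nabla v\in L^2$. The partial sums $v^{(k)}$ of its cosine series therefore satisfy $v^{(k)}\to v$ in $H^1$ and $\mathcal Av^{(k)}\to-\varphi$ in $L^2$. So \eqref{eq:bochner} gives $3\|\nabla v\|^2\le\|\varphi\|^2$ in $L^2(\mu)$. Finally,
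\[
\|\varphi\|^2=\int\nabla v\cdot\nabla\varphi\,d\mu\le3^{-1/2}\|\varphi\|\,\|\nabla\varphi\|.\qedhere
\]
\end{proof}

For $t\in[0,1]$, let $\mu_t$ be the probability measure on $[0,1]^n$ with density proportional to $e^{t\tilde f}$. Put $\Lambda:=F+4n\ge5$. Let $z_1,\dots,z_n$ be independent with density $k(z)=\frac{15}{16}(1-z^2)^2$ on $[-1,1]$, which is the law of the median of five uniform variables. From $x$ we propose the point $x'$ with
\[
x_j':=\operatorname{dist}(x_j+z_j/\Lambda,\,2\mathbb Z),
\]
and we accept it with probability $\frac12\min\{1,e^{t(\tilde f(x')-\tilde f(x))}\}$. The proposal is a reflected step with an even density, so it is symmetric. The resulting Metropolis kernel $\mathsf K_t$ is therefore self-adjoint on $L^2(\mu_t)$. The factor $\frac12$ makes it positive semidefinite.

\begin{lemma}\label{lem:gap}
The spectral gap of $\mathsf K_t$ is at least $1/(5000\Lambda^2)$.
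\end{lemma}

\begin{proof}
Expand $f$ at $x$ and evaluate at the two vertices of the cube that maximize and minimize the linear term. By \eqref{eq:f}, this gives $|\nabla f(x)|_1\le F+4n=\Lambda$. Since $|x'-x|_\infty\le1/\Lambda$, we get $|\tilde f(x')-\tilde f(x)|\le3$. Every proposal is thus accepted with probability at least $e^{-3}/2$. For $\varphi\in L^2$ and $D(x):=\EE[(\varphi(x')-\varphi(x))^2]$, it follows that
\begin{equation}\label{eq:dirichlet}
\langle\varphi,(I-\mathsf K_t)\varphi\rangle_{L^2(\mu_t)}\ge\tfrac14e^{-3}\int D\,d\mu_t.
\end{equation}

Let $\bar\varphi(x):=\EE[\varphi(x')]$, so that $|\varphi-\bar\varphi|^2\le D$. As a convolution with a $C^1$ kernel, $\bar\varphi$ is $C^1$. The variables $(k'/k)(z_j)$ are independent with mean $0$ and variance $10$, and
\[
\partial_j\bar\varphi(x)=-\Lambda\,\EE\bigl[(\varphi(x')-\varphi(x))\,(k'/k)(z_j)\bigr].
\]
Bessel's inequality gives $|\nabla\bar\varphi|^2\le10\Lambda^2D$.

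Lemma~\ref{lem:poincare} applies to $tf$. Replacing $tf$ by $t\tilde f$ multiplies the density by a function whose supremum and infimum have ratio at most $e^2$. Hence $\mu_t$ has Poincar\'e constant at most $e^2/3$, and
\[
\Var_{\mu_t}(\varphi)\le2\int D\,d\mu_t+2\Var_{\mu_t}(\bar\varphi)\le\bigl(2+\tfrac{20}3e^2\Lambda^2\bigr)\int D\,d\mu_t\le50\Lambda^2\int D\,d\mu_t.
\]
We conclude by \eqref{eq:dirichlet} and $200e^3<5000$.
\end{proof}

Put $T:=\lceil16F^2\rceil$ and $R:=\lceil5000\Lambda^2\log(24T)\rceil$. A \emph{run} in $Q$ is the following instance of annealed importance sampling \cite{Neal}. Draw $x^0$ uniformly. For $i=1,\dots,T$, obtain $x^i$ from $x^{i-1}$ by $R$ steps of $\mathsf K_{i/T}$. Return $x^T$ and
\[
W:=\exp\Bigl(\frac1T\sum_{i=0}^{T-1}\tilde f(x^i)\Bigr).
\]
By \eqref{eq:l0}, a run costs $\lesssim TR\,h_{\ell_0}^{-\gamma}\lesssim\theta^{3+2\nu}h_{\ell_0}^{-\gamma}$. The negative moment in the next lemma is the reason why one run per box suffices for the table.

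\begin{lemma}\label{lem:ais}
Let $Z_Q:=\int_{[0,1]^n}e^{\tilde f}dx$. Then, for bounded measurable $\varphi$,
\[
\EE[W\varphi(x^T)]=\int_{[0,1]^n}\varphi e^{\tilde f}dx,\qquad\EE[W^2]\le eZ_Q^2,\qquad\EE[W^{-1}]\le eZ_Q^{-1}.
\]
\end{lemma}

\begin{proof}
Abbreviate $\mu^i:=\mu_{i/T}$ and $w_i:=d\mu^i/d\mu^{i-1}$. Then $W=Z_Q\prod_{i=1}^Tw_i(x^{i-1})$. For $s\in\{-1,1,2\}$, define
\[
\varrho_0:=1,\qquad\varrho_i:=\mathsf K_{i/T}^R(w_i^{s-1}\varrho_{i-1}).
\]
Induction and the self-adjointness of the kernels give
\[
\EE\Bigl[\varphi(x^i)\prod_{j\le i}w_j(x^{j-1})^s\Bigr]=\int\varphi\varrho_i\,d\mu^i.
\]
For $s=1$ we have $\varrho_i=1$, which is the first claim.

Let $s\in\{-1,2\}$. Since $|\log w_i|\le F/T\le1/(4\sqrt T)$, we have $(w_i-1)^2\le1/(4T)$ and $\frac12\le w_i\le2$. Moreover, $w_i$ has $\mu^{i-1}$-mean one. The identities $w^2=2w-1+(w-1)^2$ and $w^{-1}=2-w+(w-1)^2/w$ then give
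\[
\int w_i^s\,d\mu^{i-1}\le1+\frac1{2T}.
\]
Put $a_i:=\int\varrho_i\,d\mu^i$ and $b_i:=\|\varrho_i-a_i\|_{L^2(\mu^i)}$. By Lemma~\ref{lem:gap}, $\mathsf K_{i/T}^R$ has norm at most $1/(24T)$ on functions of mean zero. Hence
\begin{align*}
a_i&=\int w_i^s\varrho_{i-1}\,d\mu^{i-1}\le\Bigl(1+\frac1{2T}\Bigr)a_{i-1}+4b_{i-1},\\
b_i&\le\frac1{24T}\Bigl(\int w_i^{2s-1}\varrho_{i-1}^2\,d\mu^{i-1}\Bigr)^{1/2}\le\frac{a_{i-1}+b_{i-1}}{8T}.
\end{align*}
Thus $a_i+4b_i\le(1+1/T)(a_{i-1}+4b_{i-1})$. Since $a_0=1$ and $b_0=0$, we obtain $\EE[(W/Z_Q)^s]=a_T\le e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sampler}]
Perform one independent run in each box $Q$, with weight $W_Q$. The table consists of the probabilities $p_Q:=W_Q/\sum_{Q'}W_{Q'}$ and their cumulative sums.

To draw a pair, select $Q$ with probability $p_Q$ by bisection, and perform a new run in $Q$ with weight $W$. Its endpoint gives the first $n$ coordinates of $\xi$. Set
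\[
\omega:=\frac{W}{N_0\,p_Q\,Y_{\ell_0}(\xi)}.
\]
The cost bounds follow from \eqref{eq:l0}. The first identity in \eqref{eq:weights} follows from Lemma~\ref{lem:ais} by summing over the boxes. By independence and the same lemma,
\[
\EE[p_Q^{-1}]=1+\sum_{Q'\ne Q}Z_{Q'}\EE[W_Q^{-1}]\le\frac e{Z_Q}\sum_{Q'}Z_{Q'}.
\]
Consequently,
\[
\EE[\omega^2Y_{\ell_0}(\xi)^2]\le\frac e{N_0^2}\sum_QZ_Q^2\,\EE[p_Q^{-1}]\le e^2\Bigl(\frac1{N_0}\sum_QZ_Q\Bigr)^2=e^2\,\EE[Y_{\ell_0}]^2.\qedhere
\]
\end{proof}

\subsection{A variant for very large risk aversion}
If $\theta$ is very large compared with $1/\eps$, coarser boxes suffice, and the Markov chains can be replaced by affine models.

\begin{theorem}\label{thm:uniform}
Assume a), b) and d) with $\sigma_j\le C_0j^{-r}$ and $r>1$. Then root mean square error $\eps$ can be reached at cost $\exp(C\eps^{-2/(r-1)})$, with $C$ independent of $\theta$.
\end{theorem}

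\begin{proof}
We have $\sum_j\sigma_j/m_j(t)^2\le\sum_j\min\{\sigma_j,1/t\}\lesssim t^{1/r-1}$ for $t\ge1$. Choose $t\asymp\eps^{-2r/(r-1)}$ such that this sum is at most $\eps^2$, and write $m_j=m_j(t)$. Let $\ell_1$ be minimal with $C_0h_{\ell_1}^{\beta/2}\le\eps^2$, and put $n:=n_{\ell_1}$. Let $\ell_2$ be minimal with $C_0h_{\ell_2}^{\beta/2}\le\eps^2/n$.

Divide $[-1,1]^n$ into boxes with side lengths $2/m_j$. For the current control $u=u_k$, define on the box with center $z$
\[
\tilde\Phi(\xi):=\Phi_{\ell_2}(z)+\sum_{j\le n}m_j\bigl(\Phi_{\ell_2}(z+e_j/m_j)-\Phi_{\ell_2}(z)\bigr)(\xi_j-z_j),
\]
where $e_j$ is the $j$th unit vector and finite vectors are padded with zeros. Then $|\Phi-\tilde\Phi|\le6\eps^2$. Indeed, setting the coordinates beyond $n$ to zero changes $\Phi$ by at most $2\eps^2$. The Taylor remainder and the difference quotients contribute at most $\frac12\sum_j\sigma_j/m_j^2$ each. The discretization contributes at most $(2n+1)\eps^2/n$.

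Let $\tilde\mu$ be the probability measure with density proportional to $e^{\theta\tilde\Phi}$. Its box masses are explicit products, and within a box the coordinates are independent truncated exponential variables. So it can be sampled exactly. Draw $\xi\sim\tilde\mu$ and set
\[
d_k:=G_{\ell_1}(\xi,u_k)+\lambda u_k,\qquad u_{k+1}:=\Pi_{\Uad}\Bigl(u_k-\frac{d_k}{\lambda(k+2)}\Bigr).
\]
By \eqref{eq:gibbs} and the convexity of $\Phi$ in $u$,
\begin{align*}
\Rt(\Phi(\cdot,u^\star))&\ge\EE_{\tilde\mu}[\Phi(\cdot,u_k)]-\theta^{-1}\mathrm{KL}(\tilde\mu\,|\,\PP)+\langle\EE_{\tilde\mu}[G(\cdot,u_k)],u^\star-u_k\rangle\\
&\ge\Rt(\Phi(\cdot,u_k))-12\eps^2+\langle\EE_{\tilde\mu}[G(\cdot,u_k)],u^\star-u_k\rangle.
\end{align*}
Add the quadratic terms, and use a) and $\JJ(u_k)-\JJ(u^\star)\ge\frac\lambda2\|u_k-u^\star\|^2$. This gives
\[
\langle\EE_k[d_k],u_k-u^\star\rangle\ge\lambda\|u_k-u^\star\|^2-C\eps^2.
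\]
Since $\|d_k\|\lesssim1$, the errors $E_k:=\EE[\|u_k-u^\star\|^2]$ satisfy
\[
E_{k+1}\le\frac k{k+2}E_k+\frac{C\eps^2}{k+2}+\frac C{(k+2)^2}.
\]
Multiplying by $(k+1)(k+2)$ and summing yields $E_K\lesssim\eps^2+1/K$. We take $K=\lceil\eps^{-2}\rceil$ and rescale $\eps$. The total cost is $N(t)$ times a polynomial in $1/\eps$, and $\log N(t)\lesssim t^{1/r}\lesssim\eps^{-2/(r-1)}$.
\end{proof}

\section{Examples and Lower Bounds}\label{sec:ex}

We first check the assumptions for an elliptic problem. Let $\mathcal D=(0,1)^d$ with $d\le3$, $V=H_0^1(\mathcal D)$ and $U=H=L^2(\mathcal D)$. The state equation is
\[
-\nabla\cdot(e^\kappa\nabla y)=u,\qquad\kappa=\sum_j\xi_j\psi_j.
\]
Suppose that the $\psi_j$ are orthogonal in $L^2$ and that $\sum_j\|\psi_j\|_{W^{1,\infty}}<\infty$. Suppose also that $g\in L^4$ and that $\Uad$ is bounded in $L^4$, as it is under box constraints.

\begin{proposition}\label{prop:pde}
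Condition d) holds with $\sigma_j=C\|\psi_j\|_{L^2}^2$.
\end{proposition}

\begin{proof}
The state solves $-\Delta y=e^{-\kappa}u+\nabla\kappa\cdot\nabla y$. For the Dirichlet problem on the cube, odd reflection and the Calder\'on--Zygmund inequality give $\|y\|_{W^{2,p}}\lesssim\|\Delta y\|_{L^p}$ for $1<p<\infty$. We apply this with $p=2$ and then with $p=4$, using $H^2\subset W^{1,4}$ and $W^{2,4}\subset W^{1,\infty}$. Thus $\|\nabla y\|_{L^\infty}\lesssim1$. The same argument applies to the adjoint state $q$, whose right-hand side is $y-g$.

The state is a smooth function of $\kappa\in L^\infty$. Let $y',y''$ be its derivatives in the direction $\psi:=\sum_j\zeta_j\psi_j$. For $v\in V$,
\begin{align*}
\int e^\kappa\nabla y'\cdot\nabla v&=-\int e^\kappa\psi\nabla y\cdot\nabla v,\\
\int e^\kappa\nabla y''\cdot\nabla v&=-\int e^\kappa(2\psi\nabla y'+\psi^2\nabla y)\cdot\nabla v.
\end{align*}
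The first equation gives $\|y'\|_V\lesssim\|\psi\|_{L^2}$. The second, with $v=q$, gives
\[
|D^2\Phi[\zeta,\zeta]|=\Bigl|\|y'\|_{L^2}^2-\int e^\kappa(2\psi\nabla y'+\psi^2\nabla y)\cdot\nabla q\Bigr|\lesssim\|\psi\|_{L^2}^2=\sum_j\|\psi_j\|_{L^2}^2\zeta_j^2.\qedhere
\]
\end{proof}

Use linear finite elements, and truncate the expansion so that $\sum_{j>n_\ell}\|\psi_j\|_{L^\infty}\lesssim h_\ell^2$. The uniform $H^2$ regularity and the Aubin--Nitsche argument give a) with $\beta=4$, and hence c) with $\alpha=2$. If the tail sums decay at least algebraically, b) holds with a rate $\gamma$ that depends on this decay and on the solver.

The cosine expansion in \cite[Sec.~5]{BGSV} is of this form and has finitely many terms, so $N(\theta)$ is polynomial. If that expansion is not truncated, then $O(\log^3(2\theta))$ factors of $N(\theta)$ exceed one, and $\log N(\theta)\lesssim\log^4(2\theta)$.

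\subsection{Lower bounds on the number of solves}
We use a small family of problems. Let $U=V=H=\RR^2$, $B=I$, $g=0$, $\lambda=1$ and $\Uad=\{1\}\times[-1,1]$. For $0<a\le\frac14$ and a continuous function $w$ with $|w|\le\frac14$, set
\[
S[\xi]=\begin{pmatrix}\sqrt{1+2w(\xi)}&0\\a\xi_1&1\end{pmatrix}.
\]
The matrices $A(\xi)=S[\xi]^{-1}$ are uniformly coercive. For $u=(1,v)$, the misfit and the optimality condition are
\begin{equation}\label{eq:toy}
\Phi=\tfrac12+w(\xi)+\tfrac12(v+a\xi_1)^2,\qquad v^\star=-\tfrac a2\,\EE^{u^\star}[\xi_1].
\end{equation}

The first result shows that a polynomial factor in front of $\CML(\eps)$ cannot be obtained by a better analysis of the unweighted estimator.

\begin{proposition}\label{prop:plain}
Let $a=\frac14$ and $w=\frac14\sum_{j\ge2}j^{-2}\xi_j$. Then Theorem~\ref{thm:main} gives the total cost $\lesssim\theta^9(\sqrt\theta+\eps^{-2})$. In contrast, the gradient estimator of \cite{BGSV} with $M$ exact solves has, at $u^\star$, a mean square error that satisfies
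\[
\liminf_{M\to\infty}M\cdot\mathrm{MSE}\gtrsim4^{\sqrt\theta/4}.
\]
\end{proposition}

\begin{proof}
Truncating $w$ after the index $2^\ell$ gives a)--c) with $\beta=2$ and $\alpha=\gamma=1$. Condition d) holds with $\sigma=(\frac1{16},0,0,\dots)$, so $N(\theta)\le\sqrt\theta$. This proves the first claim.

By symmetry, $u^\star=(1,0)$. There the second component of $G$ is $a\xi_1$, and its tilted mean is zero. With exact solves, the estimator of \cite{BGSV} is the ratio of the sample means of $X$ and $Y$. By the central limit theorem, the limit inferior is at least $a^2\EE[Y^2\xi_1^2]/\EE[Y]^2$.

This quotient factorizes over the coordinates. The first factor is at least $a^2/3$, by Chebyshev's correlation inequality in the variable $|\xi_1|$ and Jensen's inequality. For $j\ge2$ and $t_j:=\theta/(4j^2)$, the factor is
\[
\EE[e^{2t_j\xi_j}]/\EE[e^{t_j\xi_j}]^2=t_j\coth t_j\ge\max\{1,t_j\}.
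\]
It is at least $4$ for $j\le\sqrt\theta/4$.
\end{proof}

Next we consider arbitrary randomized algorithms. They access the problem through queries, each of which reveals the whole operator $A(\xi)$ at an adaptively chosen $\xi$. The proof hides a bump, which is a standard device, cf.~\cite{HZ}.

\begin{theorem}\label{thm:lower}
Let $r>1$, $\alpha\ge\beta/2$ and $\gamma(r-1)\ge\alpha$. There are $C_0,c,c'>0$ with the following property. Suppose that the minimum $\mathfrak m$ in \eqref{eq:sharp} is at least $c'$. If an algorithm uses at most $M$ queries and has root mean square error at most $\eps$ on all problems satisfying a)--d) with $\lambda=1$ and $\sigma_j=j^{-r}$, then $M\ge e^{c\mathfrak m}$.
\end{theorem}

\begin{proof}
Fix a smooth function $\phi:\RR\to[0,1]$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. For small constants $c_0,c_1$, put
\[
d:=\lfloor c_1\mathfrak m\rfloor\ge1,\qquad b:=c_0d^{1-r},\qquad a^2:=b/32.
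\]
For signs $s,z_2,\dots,z_{d+1}\in\{\pm1\}$, consider \eqref{eq:toy} with
\[
w(\xi):=s\,b\,\xi_1\,\phi\Bigl(\frac1d\sum_{j=2}^{d+1}z_j\xi_j\Bigr).
\]
By the Cauchy--Schwarz inequality,
\[
|D^2\Phi[\zeta,\zeta]|\lesssim b\zeta_1^2+\frac bd\sum_{j=2}^{d+1}\zeta_j^2.
\]
So d) holds with $\sigma_j=j^{-r}$ if $c_0$ is small.

On levels with $h_\ell^\alpha\ge d^{1-r}$, discretize by replacing $w$ with $0$. The error is then $\lesssim h_\ell^\alpha$. On the remaining levels use the exact solution, which is allowed because $d\le h_\ell^{-\alpha/(r-1)}\le h_\ell^{-\gamma}$. This gives a) and b), and c) follows by the argument in Section~\ref{sec:problem}. We choose $c_1$ so small that
\[
\theta b\ge16(d+2)\log4,\qquad a\ge12\eps.
\]

The set $Q:=\{s\xi_1\ge\frac78,\ z_j\xi_j\ge\frac12\text{ for }2\le j\le d+1\}$ has probability $4^{-(d+2)}$, and $w\ge7b/8$ on $Q$. Since $|v^\star|\le a$, we have $0\le\frac12(v^\star+a\xi_1)^2\le b/16$. Thus \eqref{eq:laplace} gives
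\[
\EE^{u^\star}[w]\ge\tfrac78b-\tfrac1{16}b-\tfrac1{16}b=\tfrac34b.
\]
Pointwise, $s\xi_1\ge2w/b-1$. Hence $s\,\EE^{u^\star}[\xi_1]\ge\frac12$, and $sv^\star\le-a/4$ by \eqref{eq:toy}. By Markov's inequality, the output of the algorithm identifies $s$ with error probability at most $16\eps^2/a^2\le\frac19$.

Now choose all signs independently and uniformly. Run the algorithm on the problem with $w=0$, so that its queries are independent of the signs. By Hoeffding's inequality, the probability that one of these queries has $d^{-1}\sum_jz_j\xi_j>\frac14$ is at most $Me^{-d/32}$. This event does not involve $s$. Outside it, the run on the true problem is identical, and the output does not depend on $s$. The error probability is therefore at least $\frac12(1-Me^{-d/32})$, which gives $M\ge\frac79e^{d/32}$.
\end{proof}

Theorems~\ref{thm:main}, \ref{thm:uniform} and~\ref{thm:lower} together prove \eqref{eq:sharp}. The last proof also works with $r=1$, $d\asymp\theta$ and a small fixed $\eps$, if exact solves are available at unit cost. Such problems satisfy the hypotheses of \cite{BGSV}. Those hypotheses alone thus do not allow a cost below $e^{c\theta}$.

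\subsection{A lower bound for explicit diffusion problems}
The exponent $1/r$ is not an artifact of hiding information from the algorithm. To show this, we use the following hypothesis.
\begin{enumerate}
\item[(H)] There are $\Delta\in\mathbb N$ and $\delta,c_*>0$ such that no randomized algorithm with running time $O(2^{c_*n})$ computes, with probability $\frac23$, the maximum cut size of every $n$-vertex graph of degree at most $\Delta$ up to an error $\delta n$.
\end{enumerate}
It follows from the randomized Gap Exponential Time Hypothesis \cite{Dinur,MR} by the linear-size reductions of \cite{PY}. Hypotheses of this kind were applied to free energies of Ising models in \cite{JKR}.

Consider the boundary control problem on $(0,2)$ with $\Uad=[0,1]$, $\lambda=1$, $H=L^2(0,2)$ and
\begin{equation}\label{eq:1d}
(e^\kappa y')'=0,\qquad y(0)=0,\qquad(e^\kappa y')(2)=u,\qquad\kappa=\sum_{j\le n}\xi_j\psi_j.
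\end{equation}
The input consists of $\theta$, $\eps$ and rational step functions $\psi_j$. With $\chi(x):=\min\{x,1\}$, the target $g$ is the linear combination of $x$ and $\chi$ with $\langle g,x\rangle=1$ and $\langle g,\chi\rangle=0$.

\begin{theorem}\label{thm:eth}
Assume (H) and let $r>1$. There are $C,c>0$ such that no randomized algorithm reaches root mean square error $\eps$ in time $\exp(c\theta^{1/r})\operatorname{poly}(\eps^{-1},\text{input length})$ on all problems \eqref{eq:1d} that satisfy $|\kappa|\le2$ and d) with $\sigma_j=Cj^{-r}$.
\end{theorem}

\begin{proof}
Take a graph as in (H), with edge set $E$ and maximum cut size $\mathrm{mc}$. Let $b$ be a power of two with $\frac14n^{1-r}<b^2\le n^{1-r}$. Split $(0,1)$ into $M$ periods, and each period into $\Delta n$ equal intervals. In each period, give every edge $\{i,j\}$ two intervals, and put $\kappa=b(\xi_i-\xi_j)$ on one and $\kappa=-b(\xi_i-\xi_j)$ on the other. Elsewhere let $\kappa=0$.

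The state is $y(x)=u\int_0^xe^{-\kappa}$. Differentiating this formula gives d), because
\[
|D^2\Phi[\zeta,\zeta]|\lesssim\Bigl\|\sum_j\zeta_j\psi_j\Bigr\|_{L^2}^2=\frac{2b^2}{\Delta n}\sum_{\{i,j\}\in E}(\zeta_i-\zeta_j)^2\le4n^{-r}|\zeta|^2.
\]
The mean of $e^{-\kappa}$ over a period is $1+s(\xi)$, where
\[
s(\xi):=\frac2{\Delta n}\sum_{\{i,j\}\in E}\bigl(\cosh(b(\xi_i-\xi_j))-1\bigr).
\]
This function is convex, so it attains its maximum $s^*$ at a vertex of the cube. Hence $s^*=2(\cosh2b-1)\,\mathrm{mc}/(\Delta n)$. Its Lipschitz constant in the maximum norm is $\lesssim b^2$.

Uniformly in $x$, $\xi$ and $u$, we have $y=u(x+s\chi)+O(1/M)$. Therefore
\[
\Phi=\tfrac12u^2P(s)-u+\tfrac12\|g\|^2+O(1/M),\qquad P(s):=\|x+s\chi\|_{L^2}^2,
\]
and $P'\asymp1$ on the bounded range of $s$. Dropping the term $O(1/M)$ changes $\JJ$ by $O(1/M)$. By strong convexity, it moves the minimizer by $O(M^{-1/2})$.

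The minimizer of the modified problem satisfies $u^\circ=1/(1+\EE^{u^\circ}[P(s)])\asymp1$. Apply \eqref{eq:laplace} to this problem, with $Q$ the subcube of side length $t\in(0,1)$ at a maximizing vertex. We obtain
\[
0\le P(s^*)-\EE^{u^\circ}[P(s)]\lesssim tb^2+\frac{n\log(2/t)}\theta.
\]
Choose
\[
\theta:=\lceil t^{-1}\log(2/t)\,n^r\rceil,\qquad M:=\lceil(tb^2)^{-2}\rceil,\qquad\eps:=tb^2.
\]
Then $|u^\star-1/(1+P(s^*))|\lesssim tb^2$. With probability at least $\frac34$, the output of the algorithm is within $2\eps$ of $u^\star$. It then determines $s^*$ up to $O(tb^2)$, and hence $\mathrm{mc}$ up to $O(tn)$. Fix a rational $t$ so small that this error is below $\delta n$. The instance has size polynomial in $n$, and $\theta^{1/r}=O(n)$. For small $c$, the algorithm would contradict (H).
\end{proof}

\section{Outlook and Conclusion}\label{sec:out}

Under a curvature bound that holds for standard diffusion problems, risk aversion multiplies the MLMC cost only by a polynomial in $\theta$. Any faster growth is confined to a term that does not depend on the accuracy. For algebraically decaying curvature, the logarithm of this term has the optimal order.

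Several questions remain. The degree $5+4\nu$ is large, and we have not tried to optimize it. The lower bounds match the upper bounds only up to constants in the exponent. The method needs upper bounds for $C_0$ and $\sigma_j$, and we have not tested it numerically. A practical version should choose the boxes and chain lengths adaptively. Since the runs are independent, it could be combined with the parallel batches of \cite{BGSV}. Log-normal coefficients violate a) and require further work.

\end{document}
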